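\documentclass[10pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\hfill\rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\kk}{\mathbf{k}}
\newcommand{\UU}{\mathrm{U}}
\newcommand{\nn}{\mathrm{n}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Hy}[1]{$\mathrm{(H}_{#1}\mathrm{)}$}

\begin{document}

\title{Multivalued Stochastic Equations with Delay:\\ Uniqueness for the Hamilton-Jacobi-Bellman Equation\\ without Finite Dimensional Reduction}
\author{Claude}
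\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the optimal control of the equation with memory
\[
dX(t)+A(t,X)\,dt\ni b(t,X,u(t))\,dt+\sigma(t,X,u(t))\,dW(t),
\]
whose multivalued term keeps the state in a convex set. Here $A$ is any maximal monotone operator whose domain has interior points or, more generally, an operator that depends on the past and satisfies transversality and growth conditions. The control set is compact, $b$ and $\sigma$ are continuous with linear growth, and the costs are continuous with polynomial growth.

Assuming pathwise uniqueness for relaxed controls, we prove a comparison principle for semicontinuous viscosity sub- and supersolutions, of polynomial growth, of the path-dependent Hamilton-Jacobi-Bellman equation. The value function is its only solution in this class. In the absence of control, comparison is equivalent to uniqueness in law.

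For a subdifferential and Lipschitz coefficients, Diomande and Maticiuc obtained existence alone, under the hypothesis that the value function sees only the present state and one moving average. We show that, for a class of equations reflected in a cone, this hypothesis forces the terminal cost to be constant.
\end{abstract}

\textbf{AMS Classification subjects}: 60H10, 93E20, 49L20, 49L25.\smallskip

\textbf{Keywords or phrases}: Stochastic variational inequality with delay; Path-dependent Hamilton-Jacobi-Bellman equation; Comparison principle; Viscosity solution.

\section{Introduction}

Queue lengths and concentrations often react to their own past, and they cannot leave a region such as the positive orthant (see Kinnally \& Williams \cite{KW}). Both features are present in the controlled equation
\begin{equation}\label{state}
\left\{\begin{array}{l}
dX(t)+A(t,X)\,dt\ni b(t,X,u(t))\,dt+\sigma(t,X,u(t))\,dW(t),\quad t\in(s,T],\medskip\\
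X(t)=\xi(t),\quad t\in[-\delta,s].
\end{array}\right.
\end{equation}
The data depend on the trajectory up to time $t$, and the multivalued term $A$ confines $X$ to a closed convex set $D\subset\R^d$. In the model case, which we call the \emph{delay form}, $A=\partial\varphi(X(t))$ for a convex lower semicontinuous (l.s.c.) function $\varphi$, and $b,\sigma$ see the trajectory only through $X(t)$ and
\begin{equation}\label{YZ}
Y(t)=\int_{-\delta}^0e^{\lambda r}X(t+r)\,dr,\qquad Z(t)=X(t-\delta).
\end{equation}
For instance, the indicator $\varphi=I_D$ gives normal reflection at the boundary of $D$.

The cost functional and the value function are
\begin{equation}\label{value}
J(s,\xi;u)=\E\Big[\int_s^Tf(t,X,u(t))\,dt+h(X)\Big],\qquad V(s,\xi)=\inf_{u\in\mathcal U[s,T]}J(s,\xi;u).
\end{equation}
Our aim is to characterize $V$ by the Hamilton-Jacobi-Bellman (HJB) equation
\begin{equation}\label{HJB}
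\left\{\begin{array}{l}
\displaystyle\partial_tV+\min_{u\in\UU}\Big\{\langle b,\partial_xV\rangle+\tfrac12\Tr(\sigma\sigma^*\partial_{xx}V)+f\Big\}\in\langle A,\partial_xV\rangle,\medskip\\
V(T,\cdot)=h,
\end{array}\right.
\end{equation}
posed on the space of $D$-valued paths.

Diomande \& Maticiuc \cite{DM} studied the delay form with Lipschitz $b,\sigma$ and costs depending on $(X,Y)$. They solved (\ref{state}), established the dynamic programming principle, and showed that $V$ is a viscosity solution of a finite dimensional version of (\ref{HJB}), provided that
\begin{equation}\label{ansatz}
V(s,\xi)=\tilde V\Big(s,\ \xi(s),\ \int_{-\delta}^0e^{\lambda r}\xi(s+r)\,dr\Big).
\end{equation}
They adopt (\ref{ansatz}) as a conjecture, following the work of Larssen \& Risebro \cite{LR} on the unconstrained problem. They do not discuss uniqueness for the HJB equation.

Uniqueness is known when one of the two features is absent. Without delay, it was proved by Z\u{a}linescu \cite{Z02,Z12} for subdifferentials and maximal monotone operators, and by Garrido, Silva \& Vilches \cite{GSV} for normal reflection in moving sets. Without the multivalued term, it was proved under Lipschitz type conditions by Zhou \cite{Zh}, by Cosso, Gozzi, Rosestolato \& Russo \cite{CGRR} and by Tang \& Zhou \cite{TZ}. When both features are present, Ning \& Wu \cite{NW} and Ma \& Qiao \cite{MQ} solve the state equation with non-Lipschitz coefficients, and Di Persio, Garbelli \& Z\u{a}linescu \cite{DGZ} treat mild solutions of a path-dependent Neumann problem in a smooth convex domain. We know of no uniqueness theorem for viscosity solutions of (\ref{HJB}) that covers the setting of \cite{DM}.

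Our main result, Theorem \ref{main}, removes hypothesis (\ref{ansatz}) and supplies uniqueness, through a comparison principle for semicontinuous functions of polynomial growth. The operator need not be monotone and may itself be delayed; it has to satisfy the transversality and growth conditions \Hy1. The other data are continuous, with the growth \Hy2--\Hy3, and $\sigma$ may be controlled and degenerate. Lipschitz continuity is replaced by pathwise uniqueness for relaxed controls, \Hy4. Some assumption of this kind is needed: without control, we show that comparison holds exactly when (\ref{state}) is unique in law. The passage from comparison to uniqueness for constrained martingale problems is due, in the Markovian case, to Costantini \& Kurtz \cite{CK1,CK2}.

We also show that (\ref{ansatz}) is a severe restriction. Consider normal reflection in an orthant, with nondegenerate noise that does not depend on $Z$, and a drift that depends on $Z$ through a term $\beta Z$, $\beta>0$. For Lipschitz coefficients of this kind, (\ref{ansatz}) fails for \emph{every} nonconstant terminal cost (Theorem \ref{rigid}).

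As in Lions \cite{Li} and in \cite{CGRR}, we compare sub- and supersolutions with $V$ and do not double the variables. The central step is a superoptimality principle (see Cesaroni \cite{Ce} for classical diffusions). To prove it we attach to a supersolution, by separating two finite dimensional convex sets, a Markov chain that is locally consistent in the sense of Kushner \& Dupuis \cite{KD}. This is akin to the construction of processes from the positive maximum principle in \cite[Section 4.5]{EK}. The chain runs on a clock that slows down where $A$ is large, a device taken from the theory of constrained processes \cite{KD,CK2}. On this clock the multivalued term is bounded.

Section 2 contains the assumptions, the a priori estimates, the superoptimality principle and the existence theorem for (\ref{state}). Section 3 deals with the control problem: first dynamic programming, then the HJB equation, and finally the reduction (\ref{ansatz}).

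\section{Multivalued stochastic equations with delay}

\subsection{Notations and assumptions}

Fix $T>0$, $\delta\ge0$, a compact subset $\UU$ of a Euclidean space, a point $u_0\in\UU$, and a closed convex set $D\subset\R^d$ with nonempty interior. The exterior normal cone of $D$ at $x$ is $\mathcal N_D(x)$. For a continuous path on $[-\delta,T]$ put $\|\x\|_t=\sup_{r\le t}|\x(r)|$ and $\|\x\|=\|\x\|_T$. The set
\[
\Lambda=\big\{\zeta=(t,\x)\in[0,T]\times\mathcal C([-\delta,T];D):\ \x=\x(\cdot\wedge t)\big\}
\]
is complete for $\mathrm d(\zeta,\zeta')=|t-t'|+\|\x-\x'\|$, and $\Lambda_s$ is its part where $t\ge s$. For a path that is not stopped, $(t,\x)$ stands for $(t,\x(\cdot\wedge t))$. By translating a path and projecting it on $D$, we see that
\begin{equation}\label{shift}
\text{every $x'\in D$ is the current value of a point of $\Lambda$ within $|x'-\x(t)|$ of $(t,\x)$.}
\end{equation}

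We are given sets $A(\zeta)\subset\R^d$, nonempty for a dense set of $\zeta\in\Lambda$. Let $\Sigma=\{(\alpha,k)\in[0,1]\times\R^d:\alpha+|k|=1\}$. We denote by $\Gamma$ the closure in $\Lambda\times\Sigma$ of
\[
\Big\{\Big(\zeta,\frac{(1,x^*)}{1+|x^*|}\Big):\ x^*\in A(\zeta)\Big\},
\]
and by $\bar\Gamma$ the closure in $D\times\Sigma$ of $\{(\x(t),\alpha,k):(t,\x,\alpha,k)\in\Gamma\}$. The sections $\Gamma(\zeta)$ and $\bar\Gamma(x)$ are nonempty, compact and upper semicontinuous. Their elements with $\alpha=0$ are the directions in which $A$ is infinite. We also write $\bar\Gamma(t,\x)$ for $\bar\Gamma(\x(t))$.

The following assumptions are in force throughout.
\begin{itemize}
\item[\Hy1] $(i)$ For every $x\in D$ there is $\nn\in\mathcal N_D(x)$ such that $\langle\nn,k\rangle>0$ whenever $(0,k)\in\bar\Gamma(x)$.

$(ii)$ If $\x(t)\in\mathrm{Bd}(D)$ and $\nn\in\mathcal N_D(\x(t))$, then $\langle\nn,k\rangle\ge0$ for some $(0,k)\in\Gamma(t,\x)$.

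$(iii)$ Either $D$ is bounded, or there are $x_0$ and $C$ such that $\langle x^*,\x(t)-x_0\rangle\ge-C(1+\|\x\|^2)$ for all $(t,\x)\in\Lambda$ and $x^*\in A(t,\x)$.

\item[\Hy2] The maps $b:\Lambda\times\UU\to\R^d$ and $\sigma:\Lambda\times\UU\to\R^{d\times n}$ are continuous, and $|b|+|\sigma|\le C(1+\|\x\|)$.

\item[\Hy3] The maps $f:\Lambda\times\UU\to\R$ and $h:\mathcal C([-\delta,T];D)\to\R$ are continuous, and $|f|+|h|\le C(1+\|\x\|^p)$ for some $p$.
\end{itemize}
We put $a=\sigma\sigma^*$. For a probability $\mu$ on $\UU$, the symbols $b(\zeta,\mu)$, $a(\zeta,\mu)$, $f(\zeta,\mu)$ denote $\mu$-averages.

\begin{definition}
Let $\Gamma'$ be $\Gamma$ or $\bar\Gamma$, and let $\eta\ge0$. Denote by $\Gamma'_\eta(\zeta)$ the closed $\eta$-neighborhood of the convex hull of $\bigcup\{\Gamma'(\zeta'):\mathrm d(\zeta,\zeta')\le\eta\}$. Let $\x,\kk$ be continuous paths, constant on $[t,T]$, with $\x$ valued in $D$ and $\kk=0$ on $[-\delta,s]$. We call $(\x,\kk)$ a \emph{$(\Gamma',\eta)$-pair on $[s,t]$ of length $L$} if there is an increasing bijection $\tau:[0,L]\to[s,t]$ such that $(\tau,\kk\circ\tau)$ is Lipschitz and
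\[
(\tau,\kk\circ\tau)'(r)\in\Gamma'_\eta(\tau(r),\x)\quad\text{for a.e. }r.
\]
For a $(\Gamma,0)$-pair we write $d\kk\in A(t,\x)\,dt$.
\end{definition}

\begin{example}\label{mono}\upshape
Let $A(t,\x)=A_0(\x(t))$, where $A_0$ is maximal monotone and $D=\overline{\mathrm{Dom}(A_0)}$ has interior points. Then $\Gamma=\bar\Gamma$ by (\ref{shift}), and $\bar\Gamma(x)$ is the intersection of $\Sigma$ with the convex cone
\[
\{(\alpha,k):\ \langle x-y,k-\alpha y^*\rangle\ge0\ \text{ for all }(y,y^*)\in A_0\}.
\]
One inclusion is monotonicity. Conversely, an element of the cone with $\alpha>0$ has $k/\alpha\in A_0(x)$, by maximality. If $\alpha=0$, then $k\in\mathcal N_D(x)$, so $x_\epsilon=(I+\epsilon A_0)^{-1}(x+k)\to x$. Since $(x+k-x_\epsilon)/\epsilon\in A_0(x_\epsilon)$, we get $(0,k)\in\bar\Gamma(x)$.

Parametrizing by time plus variation, we find that $d\kk\in A\,dt$ has its usual meaning \cite{Cepa,DM}: $\kk$ has bounded variation and all the measures $\langle\x-y,d\kk-y^*dt\rangle$ are nonnegative. Assumption \Hy1 holds. For $(i)$ at a boundary point, take the point of least norm in the convex hull of the unit normals; it is not zero, because $D$ has interior points. Condition $(ii)$ is clear, and $(iii)$ holds with any $x_0\in\mathrm{Dom}(A_0)$.
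\end{example}

\begin{example}\label{obl}\upshape
With $A_0$ as above, suppose that $D$ is bounded with $C^1$ boundary. Let $A(t,\x)=G(t,\x)A_0(\x(t))$, where the matrix $G$ is bounded and continuous and $\langle Gv,v\rangle\ge c|v|^2$, $c>0$. This is a delayed version of the oblique subgradients of \cite{GRR}. The set $\Gamma(\zeta)$ is the normalized image of the previous one under $(\alpha,k)\mapsto(\alpha,G(\zeta)k)$. Thus $d\kk\in A\,dt$ means $d\kk=G\,d\kk_0$ with $d\kk_0\in A_0\,dt$. Every $(0,k)\in\bar\Gamma(x)$ has $x\in\mathrm{Bd}(D)$ and $\langle\nn,k\rangle\ge c/\sup|G|$ for the unit normal $\nn$ at $x$, and \Hy1 follows.
\end{example}

\begin{definition}
Let $(s,\xi)\in\Lambda$ and $T'\in[s,T]$. A \emph{relaxed solution} on $[s,T']$ consists of a filtered probability space, a progressively measurable process $\mu$ of probabilities on $\UU$, and continuous adapted processes $X,K$ such that $X=\xi$ on $[-\delta,s]$, $dK\in A(t,X)\,dt$ on $[s,T']$, and
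\[
M(t)=X(t)+K(t)-\xi(s)-\int_s^tb(r,X,\mu_r)\,dr,\qquad t\in[s,T'],
\]
is a local martingale with bracket $\int_s^ta(r,X,\mu_r)\,dr$. It is a \emph{solution} of (\ref{state}) if $\mu_t=\delta_{u(t)}$ and $dM=\sigma(t,X,u(t))\,dW$.
\end{definition}

The last assumption is used only where it is named.
\begin{itemize}
\item[\Hy4] \emph{Pathwise uniqueness.} Two relaxed solutions coincide if they have the same filtered space, interval, initial path and control $\mu$, and if they are driven by the same noise, that is,
\[
d\langle M,M'\rangle_t=\int_\UU\sigma(t,X,u)\,\sigma^*(t,X',u)\,\mu_t(du)\,dt.
\]
\end{itemize}

\begin{example}\label{uniq}\upshape
For two such solutions, $d\,\Tr\langle M-M'\rangle=\int|\sigma(t,X,u)-\sigma(t,X',u)|^2\mu_t(du)\,dt$. The usual uniqueness proofs therefore apply, and give \Hy4 in the following cases.

$(a)$ The operator is as in Example \ref{mono} and, on each bounded set,
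\[
\langle\x(t)-\x'(t),b(t,\x,u)-b(t,\x',u)\rangle^++|\sigma(t,\x,u)-\sigma(t,\x',u)|^2\le\varkappa(\|\x-\x'\|_t^2),
\]
with $\varkappa$ concave, increasing and $\int_{0+}dr/\varkappa(r)=\infty$. One uses It\^o's formula and the inequalities of Burkholder and Bihari, as in \cite{MQ}. This contains the setting of \cite{DM}. For the delay form with $\delta>0$ one can argue on successive intervals of length $\delta$, on which $Z=Z'$. The coefficients may then be Lipschitz in $(x,y)$ and merely continuous in $z$.

$(b)$ The equation has the delay form with $d=1$ and $\delta>0$, $b$ is Lipschitz in $(x,y)$, and $\sigma$ is $\frac12$-H\"older in $x$ and independent of $y$. One uses the Yamada--Watanabe approximation of $|X-X'|$ on the same intervals.

$(c)$ The operator is as in Example \ref{obl}, with $G=G(t,Y(t))$ symmetric and Lipschitz, and $b,\sigma$ are Lipschitz in the path. Then the finite variation part of $\langle G(t,Y)^{-1}(X-X'),X-X'\rangle$ grows by at most $C\|X-X'\|_t^2\,(dt+|dK'|)$. Stop at the time $\vartheta$ when $t+\int|dK'|$ has increased by $\epsilon$. We get $\E\|X-X'\|_\vartheta^2\le C(\epsilon+\sqrt\epsilon)\,\E\|X-X'\|_\vartheta^2$. So $X=X'$ up to $\vartheta$ for a fixed small $\epsilon$, and we iterate.
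\end{example}

Test functions are defined through It\^o's formula, as in \cite{TZ}. We write $\psi\in C^{1,2}(\Lambda_s)$ if $\psi$ and three maps $\partial_t\psi,\partial_x\psi,\partial_{xx}\psi$ are continuous on $\Lambda_s$, have polynomial growth, and satisfy
\[
d\psi(t,X)=\partial_t\psi\,dt+\langle\partial_x\psi,dX\rangle+\tfrac12\Tr(\partial_{xx}\psi\,d\langle X\rangle),\qquad t\ge t_0,
\]
for every continuous $D$-valued $X$ that is deterministic up to some $t_0\ge s$ and a semimartingale afterwards. For $\gamma=(u,\alpha,k)\in\UU\times\Sigma$ put
\[
\LL^\gamma\psi=\alpha\Big[\partial_t\psi+\langle b(\cdot,u),\partial_x\psi\rangle+\tfrac12\Tr\big(a(\cdot,u)\partial_{xx}\psi\big)\Big]-\langle k,\partial_x\psi\rangle.
\]

\begin{remark}\label{ito}\upshape
Take a relaxed solution and a continuous $g$ on $\Lambda\times\UU$. Suppose that, up to a stopping time, $\LL^\gamma\psi+\alpha g(\cdot,u)\le0$ at $(t,X)$ for all $\gamma\in\mathrm{supp}\,\mu_t\times\Gamma(t,X)$. Then $\psi(t,X)+\int_s^tg(r,X,\mu_r)\,dr$ is a local supermartingale up to that time. Indeed, the inequality is linear in $(\alpha,k)$, so it holds on the convex hull of $\Gamma(t,X)$ and can be integrated along the clock $\tau$.
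\end{remark}

The function $\|\x-\xi\|_s$ belongs to $C^{1,2}(\Lambda_s)$, with zero derivatives. Next, for $\zeta'=(t',\x')$ and $\zeta=(t,\x)\in\Lambda_{t'}$, let $S=\|\x-\x'\|^2$ and $S_0=|\x(t)-\x'(t)|^2$. Along a path, $S$ increases only when $S=S_0$. Hence a smooth function of $(S,S_0)$ whose $S$-derivative vanishes on the diagonal obeys It\^o's formula. This applies to
\[
\Upsilon(\zeta,\zeta')=(S-S_0)^3+S_0^3,
\]
a polynomial variant of the gauge of Zhou \cite{Zh}. It satisfies $\partial_t\Upsilon=0$ and
\begin{equation}\label{gauge}
\tfrac14\|\x-\x'\|^6\le\Upsilon\le\|\x-\x'\|^6,\qquad|\partial_x\Upsilon|\le C\|\x-\x'\|^5,\qquad|\partial_{xx}\Upsilon|\le C\|\x-\x'\|^4.
\end{equation}

We begin with the a priori estimates.

\begin{proposition}\label{apriori}
For every integer $q\ge1$ there are $C$ and $\chi\in C^{1,2}(\Lambda)$ such that
\[
C^{-1}(1+\|\x\|^{2q})\le\chi\le C(1+\|\x\|^{2q}),\qquad\LL^\gamma\chi(\zeta)+\alpha\chi(\zeta)\le0\ \text{ for all }\gamma\in\UU\times\Gamma(\zeta).
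\]
Every relaxed solution satisfies $\E\|X\|^{2q}\le C^2(1+\|\xi\|^{2q})$.
\end{proposition}

\begin{proof}
If $D$ is bounded, let $\Phi=1$. Otherwise take Zhou's function $\Phi=(S-S_0)^3/S^2+3S_0$, now with $S=1+\|\x-x_0\|^2$ and $S_0=1+|\x(t)-x_0|^2$. Then $S\le\Phi\le3S$, the Hessian $\partial_{xx}\Phi$ is bounded, and $\partial_x\Phi$ is $\x(t)-x_0$ times a number in $[0,6]$. By \Hy1$(iii)$, $\langle k,\x(t)-x_0\rangle\ge-C\alpha S$ on $\Gamma$. Together with \Hy2, this gives $\LL^\gamma\Phi^q\le c\,\alpha\Phi^q$ for some $c$. Put $\chi=e^{(c+1)(T-t)}\Phi^q$. By Remark \ref{ito}, $\chi(t,X)$ is a positive supermartingale, whence the moment bound.
\end{proof}

\begin{lemma}\label{compact}
Let $(\x_i,\kk_i)$ be $(\Gamma',\eta_i)$-pairs on $[s_i,t_i]$ of length $L_i$, with $\eta_i\to0$. Suppose that $(\x_i)$ is bounded and that $\x_i+\kk_i$ converges uniformly. Then $(L_i)$ is bounded. Along a subsequence, $(s_i,t_i)\to(s,t)$ and $(\x_i,\kk_i)$ converges uniformly to a $(\Gamma',0)$-pair on $[s,t]$.
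\end{lemma}

\begin{proof}
We may assume that $s_i\to s$, $t_i\to t$ and $L_i\to L\in[0,\infty]$. Freeze the clock $\tau_i$ after $L_i$ and let $\kappa_i=\kk_i\circ\tau_i$. These functions are uniformly bounded and equi-Lipschitz, so we may assume that they converge locally uniformly to $\tau$ and $\kappa$. With $\mathbf m=\lim(\x_i+\kk_i)$ we have $\x_i\circ\tau_i\to y:=\mathbf m\circ\tau-\kappa$. The derivatives of $(\tau_i,\kappa_i)$ converge weakly. Mazur's lemma and upper semicontinuity give
\[
(\tau,\kappa)'\in\mathrm{conv}\,\bar\Gamma(y)\quad\text{a.e. on }[0,L).
\]
Suppose that $\tau$ is constant on a subinterval. There, $-y'=\kappa'$ is a.e.\ a convex combination of vectors $k$ with $(0,k)\in\bar\Gamma(y)$. By \Hy1$(i)$, $\langle\nn,y'\rangle<0$ for some $\nn\in\mathcal N_D(y)$. This is impossible, since the derivative of a curve in $D$ is orthogonal to every normal. So $\tau$ is strictly increasing on $[0,L)$.

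If $L=\infty$, choose unit subintervals of $[0,L_i]$ on which $\tau_i$ increases by at most $T/\lfloor L_i\rfloor$, and shift them to $[0,1]$. The same argument produces a limit with constant clock, which is again impossible.

Thus $L<\infty$ and $\tau$ is a homeomorphism of $[0,L]$ onto $[s,t]$. Put $\kk=\kappa\circ\tau^{-1}$, extended by constants. Since
\[
|\kk_i\circ\tau_i-\kk\circ\tau_i|\le|\kappa_i-\kappa|+|\kk\circ\tau-\kk\circ\tau_i|,
\]
we have $\kk_i\to\kk$ and $\x_i\to\x:=\mathbf m-\kk$ uniformly. Now $(\tau_i(r),\x_i)\to(\tau(r),\x)$ in $\Lambda$, and a second use of Mazur's lemma gives $(\tau,\kappa)'\in\mathrm{conv}\,\Gamma'(\tau,\x)$ a.e.
\end{proof}

As in \cite{ENJ}, we identify a relaxed control, extended by $\delta_{u_0}$, with the measure $dt\,\mu_t(du)$ on $[0,T]\times\UU$. These measures form a compact metric space. For continuous $g$, the map $(\x,\mu)\mapsto\int_0^\cdot g(t,\x,\mu_t)\,dt$ is continuous. We identify limits by the following standard argument.

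\begin{remark}\label{limit}\upshape
For each $i$ let $M^i$ and $M^i\otimes M^i-B^i$ be martingales, with $\E(\|M^i\|^4+\|B^i\|^2)$ bounded. Suppose that $(M^i,B^i)$ converges in law to a continuous limit $(M,B)$, jointly with progressively measurable controls and with continuous processes that are adapted up to errors tending to $0$ in probability. Then $M$ and $M\otimes M-B$ are martingales in the filtration generated by all the limits. To see this, test the increments against bounded continuous functions of the past and use uniform integrability.
\end{remark}

Let $\mathcal R(\zeta)$ be the set of laws of $(X,K,\mu)$ for relaxed solutions from $\zeta$ up to time $T$.

\begin{proposition}\label{tight}
If $\zeta_i\to\zeta$ and $P_i\in\mathcal R(\zeta_i)$, a subsequence of $(P_i)$ converges to an element of $\mathcal R(\zeta)$. The same is true for any horizon $T'$.
\end{proposition}

\begin{proof}
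By Proposition \ref{apriori} and Kolmogorov's criterion, the processes $M^i$ and $X^i+K^i$ are tight, and so are the variables $\|X^i\|$. Lemma \ref{compact} shows that $(X^i,K^i)$ is tight and that the inclusion passes to the limit. Remark \ref{limit} identifies the martingale part.
\end{proof}

We now state the two results of this section. A function $w:\Lambda\to\R$ has \emph{property} $(\mathrm S_f)$ if it is l.s.c., its negative part has polynomial growth, and the following holds. Whenever $\zeta=(t,\x)$ with $t<T$, $\psi\in C^{1,2}(\Lambda_t)$, and $w-\psi$ attains its minimum over $\Lambda_t$ at $\zeta$, we have
\[
\LL^\gamma\psi(\zeta)+\alpha f(\zeta,u)\le0\quad\text{for some }\gamma=(u,\alpha,k)\in\UU\times\Gamma(\zeta).
\]

\begin{theorem}\label{super}
Assume \Hy1--\Hy3 and let $w$ have property $(\mathrm S_f)$. For all $(s,\xi)\in\Lambda$ and $T'\in(s,T]$ there is a relaxed solution on $[s,T']$ such that
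\[
\E\Big[\int_s^{T'}f(t,X,\mu_t)\,dt+w(T',X)\Big]\le w(s,\xi).
\]
\end{theorem}

\begin{theorem}\label{exist}
Assume \Hy1--\Hy2 and let $(s,\xi)\in\Lambda$. For each $u\in\UU$ there is a relaxed solution with $\mu\equiv\delta_u$. If \Hy4 holds too, then (\ref{state}) has a unique solution for every progressively measurable control, on every filtered space that satisfies the usual conditions and carries a Brownian motion.
\end{theorem}

\subsection{Proof of Theorem \ref{super}}

It suffices to treat the case
\begin{equation}\label{positive}
f\ge0,\qquad w\ge c_0\|\x\|^4\quad\text{for some }c_0>0.
\end{equation}
Indeed, take $\chi$ from Proposition \ref{apriori} with $q$ large, and let $\epsilon>0$. The function $w+\epsilon\chi+c(1+T-t)$ has property $(\mathrm S)$ for the running cost $f+\epsilon\chi+c$, and this pair satisfies (\ref{positive}) for large $c$. The theorem for this pair gives the required inequality up to the error $\epsilon\chi(s,\xi)$. We let $\epsilon\to0$ using Proposition \ref{tight}, the moment bounds and Fatou's lemma.

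\medskip\noindent\textrm{A.} \textit{A variational principle}

The next lemma is a form of the principle of Borwein \& Preiss \cite{BP}, with times ordered as in \cite{Zh}.

\begin{lemma}\label{BP}
Let $F:\Lambda_s\to\R$ be l.s.c.\ and bounded below, and let $\{F\le F(\zeta_0)\}$ have diameter at most $1$. For every $\epsilon>0$ there are $\bar\zeta=(\bar t,\bar\x)$ in this set and $g\in C^{1,2}(\Lambda_{\bar t})$ such that $F+\epsilon g$ attains its minimum over $\Lambda_{\bar t}$ at $\bar\zeta$. The derivatives of $g$ at $\bar\zeta$ are bounded by a constant depending only on $d$.
\end{lemma}

\begin{proof}
Let $\rho(\zeta,\zeta')=|t-t'|^2+\Upsilon(\zeta,\zeta')$ and $F_0=F+\epsilon\rho(\cdot,\zeta_0)$. Choose inductively $\zeta_{i+1}\in\Lambda_{t_i}$ with
\[
F_i(\zeta_{i+1})\le\min\Big\{F_i(\zeta_i),\ \inf_{\Lambda_{t_i}}F_i+\epsilon4^{-i}\Big\},\qquad\text{and put}\quad F_{i+1}=F_i+\epsilon2^{-i-1}\rho(\cdot,\zeta_{i+1}).
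\]
The numbers $m_i=F_i(\zeta_i)$ decrease from $F(\zeta_0)$ to a limit $m_\infty$, and $F(\zeta_i)\le m_i$. For $j>i$,
\[
F_i(\zeta_j)+\epsilon2^{-i-1}\rho(\zeta_j,\zeta_{i+1})\le m_j\le m_{i+1}\le F_i(\zeta_j)+\epsilon4^{-i}.
\]
By (\ref{gauge}), $(\zeta_j)$ converges to some $\bar\zeta$. Lower semicontinuity gives $F_i(\bar\zeta)\le m_\infty$ for every $i$. On $\Lambda_{\bar t}$ we also have $F_i\ge m_\infty-\epsilon4^{-i}$. So $g=\sum_i2^{-i}\rho(\cdot,\zeta_i)$ has the required property. The series and its derivatives are controlled by (\ref{gauge}).
\end{proof}

\noindent\textrm{B.} \textit{One step of the chain}

Fix $\zeta=(s,\xi)$ and $\eta>0$ with $s+\eta<T$. Put $\theta=\eta^3$ and
\[
Q=\big\{(t,\x)\in\Lambda_s:\ t-s\le\eta,\ \ \|\x-\xi\|\le\eta,\ \ \|\x-\xi\|_s\le\eta^4\big\}.
\]
For $\zeta'=(t,\x)$ let $\Delta(\zeta')=(t-s,\x(t)-\xi(s))\in\R^{1+d}$. Let $Q'$ be the set of all $(\zeta',u,\alpha,k)$ with $\zeta'\in Q$, $u\in\UU$ and $(\alpha,k)\in\Gamma(\zeta')$. We write $\tilde a$ for the $(1+d)\times(1+d)$ matrix $\mathrm{diag}(0,a)$.

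\begin{lemma}\label{step}
For every $R$ there is $C_R\ge3$ with the following property. If $\|\xi\|\le R$ and $\eta\le1/C_R$, there are finitely supported probabilities $\pi$ on $Q$ and $\nu$ on $Q'$ such that
\begin{gather*}
\Big|\int\Delta\,d\pi-\theta\int(\alpha,\alpha b-k)\,d\nu\Big|+\Big|\int\Delta\otimes\Delta\,d\pi-\theta\int\alpha\tilde a\,d\nu\Big|\le C_R\,\eta\theta,\\
\int w\,d\pi+\theta\int\alpha f\,d\nu\le w(\zeta)+C_R\,\eta\theta.
\end{gather*}
\end{lemma}

\begin{proof}
In this proof $C$ depends only on $d$ and on the bounds of $b,a,f$ for $\|\x\|\le R+1$. In the Euclidean space of triples (vector, symmetric matrix, number) consider the convex sets
\begin{align*}
\mathcal E_1&=\mathrm{conv}\big\{\big(\Delta(\zeta'),\ \Delta(\zeta')\otimes\Delta(\zeta'),\ w(\zeta')-w(\zeta)+r\big):\ \zeta'\in Q,\ r\ge0\big\},\\
\mathcal E_2&=\theta\,\mathrm{conv}\big\{\big((\alpha,\alpha b-k),\ \alpha\tilde a,\ -\alpha f\big):\ (\zeta',u,\alpha,k)\in Q'\big\}.
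\end{align*}
Write their distance as $\theta e$. We have to show that $e\le C\eta$, and we may assume $e>0$.

There is a unit vector $(\beta,P,c)$ whose infimum on $\mathcal E_1$ exceeds its supremum on $\mathcal E_2$ by at least $\theta e$. Necessarily $c\ge0$. Call the infimum $-m$; then $m\ge0$, because $0\in\mathcal E_1$. With $\phi_0=\langle\beta,\Delta\rangle+\langle P\Delta,\Delta\rangle$ we obtain
\begin{align}
\phi_0+c\,(w-w(\zeta))&\ge-m&&\text{on }Q,\label{sep1}\\
\LL^\gamma\phi_0-c\,\alpha f&\le-m/\theta-e+C\eta&&\text{on }Q'.\label{sep2}
\end{align}
For (\ref{sep2}) we used that $\LL^\gamma\phi_0=\langle\beta+2P\Delta,(\alpha,\alpha b-k)\rangle+\alpha\Tr(P\tilde a)$ and $|\Delta|\le2\eta$.

Introduce the penalty
\[
\Pi(\zeta')=2\eta^{-1}(t-s)+8\eta^{-6}\,\Upsilon(\zeta',\zeta)+2\eta^{-4}\|\x-\xi\|_s.
\]
By (\ref{gauge}), $\Pi>2$ on $\Lambda_s\setminus Q$ and $|\LL^\gamma\Pi|\le C\eta^{-2}$ on $Q'$. For $\epsilon>0$ put $c'=c+\epsilon$, $m'=m+\epsilon(w(\zeta)+1)$ and
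\[
\phi=\phi_0+m'\Pi+\Theta\,\big((\Pi-1)^+\big)^3,\qquad F=c'(w-w(\zeta))+\phi.
\]
Since $w\ge0$ and $\phi_0$ has quadratic growth, $F>0$ outside $Q$ once the constant $\Theta$ is large. On $Q$, inequality (\ref{sep1}) gives $F\ge-m-\epsilon w(\zeta)+m'\Pi$. Thus $F$ is bounded below, $F(\zeta)=0$, and
\[
\{F\le0\}\subset\{\Pi<1\}\subset Q.
\]

Apply Lemma \ref{BP} with $\zeta_0=\zeta$. The term containing $\Theta$ has zero derivatives at $\bar\zeta$. Property $(\mathrm S_f)$, with $\psi=-(\phi+\epsilon g)/c'$, provides $\gamma\in\UU\times\Gamma(\bar\zeta)$ such that, at $\bar\zeta$,
\[
0\le\LL^\gamma(\phi+\epsilon g)-c'\alpha f\le-m\eta^{-3}-e+C\eta+Cm'\eta^{-2}+C\epsilon.
\]
Let $\epsilon\to0$. If $C\eta\le1$, the terms containing $m$ have a nonpositive sum. Hence $e\le C\eta$.
\end{proof}

\noindent\textrm{C.} \textit{The chain and its tightness}

Enlarge $C_R$ so that it bounds $b,a,f$ for $\|\x\|\le R+1$. For a large integer $i$ take $R=i$ and $\eta=(iC_i)^{-2}$. Below, $o(1)$ denotes quantities that tend to $0$ as $i\to\infty$, uniformly in the step and in the outcome.

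Start from $\zeta_0=(s,\xi)$. Given $\zeta_j=(t_j,\x_j)$, take $\pi_j,\nu_j$ from Lemma \ref{step} and draw $\zeta_{j+1}$ according to $\pi_j$. Let $x_j=\x_j(t_j)$, and let $\alpha_j,k_j,b_j,a_j,f_j$ be the $\nu_j$-integrals of $\alpha,k,\alpha b,\alpha a,\alpha f$. Define a predictable, strictly increasing clock by
\[
\tau_j=s+\theta\sum_{l<j}(\alpha_l+\eta).
\]
Stop at the first index $j=N$ for which
\begin{equation}\label{stop}
\max(t_j,\tau_j)\ge T'-\eta,\quad\text{or}\quad\|\x_j\|>i,\quad\text{or}\quad j\theta\ge i.
\end{equation}
The chain has finitely many trajectories, $t_N,\tau_N<T'$, and $N\theta\le i+1$. The errors in Lemma \ref{step} therefore add up to $o(1)$. The past is altered very little:
\begin{equation}\label{past}
\|\x_j-\x_l\|_{t_l}\le N\eta^4=o(1),\qquad l\le j\le N.
\end{equation}
Summing the second inequality of Lemma \ref{step}, we get
\begin{equation}\label{cost}
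\E\Big[\theta\sum_{j<N}f_j+w(\zeta_N)\Big]\le w(s,\xi)+o(1).
\end{equation}
By (\ref{positive}) and (\ref{past}), the variables $\Xi=1+\max_{j\le N}\|\x_j\|$ are bounded in $L^4$.

Let $(M_j)$ be the martingale part of $(x_j)$. The squared conditional mean of one increment is $O(C_i^2\theta^2)=O(\eta\theta)$. So the first inequality of Lemma \ref{step} gives
\begin{equation}\label{doob}
x_j=\xi(s)+\theta\sum_{l<j}(b_l-k_l)+M_j+o(1),\qquad\langle M\rangle_j=\theta\sum_{l<j}a_l+o(1).
\end{equation}
In the same way $(t_j)$ has compensator $\tau_j+o(1)$ and a martingale part with bracket $o(1)$. Hence $\max_j|t_j-\tau_j|\to0$ in $L^2$.

The indices $j(t)=\max\{j\le N:\tau_j\le t\}$ are stopping times, because the clock is predictable. So $M^i(t)=M_{j(t)}$ is a martingale with bracket $B^i(t)=\langle M\rangle_{j(t)}$, and its jumps are at most $2\eta$. From $|a_l|\le C\Xi^2\alpha_l$ we get
\[
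|B^i(t')-B^i(t)|\le C\Xi^2(|t'-t|+2\theta)+o(1).
\]
Martingales null at the origin are tight when the traces of their brackets are tight with continuous limits \cite[Theorem VI.4.13]{JS}. Thus $(M^i)$ is tight, and its limits are continuous. By the Burkholder--Rosenthal inequality, $\E\|M^i\|^4\le C(\E\|B^i\|^2+\eta^4)$ is bounded.

Let $X^i$ and $K^i$ interpolate linearly the values $x_j$ and $\theta\sum_{l<j}k_l$ at the times $\tau_j$. They equal $\xi$ and $0$ before $s$, and are constant after $\tau_N$. By (\ref{doob}) and $|b_l|\le C\Xi\alpha_l$, the sums $X^i+K^i$ are tight. Moreover, by (\ref{shift}), $(X^i,K^i)$ is a $(\bar\Gamma,2\eta)$-pair on $[s,\tau_N]$ of length $N\theta$, whose derivative on the $j$-th step is $(\alpha_j+\eta,k_j)$.

Fix a compact set for $X^i+K^i$ and a bound for $\Xi$, and consider the trajectories, for all $i$, that respect both. Only finitely many of them correspond to each $i$. By Lemma \ref{compact} they form a relatively compact set and have bounded lengths. Hence $(X^i,K^i)$ and $N\theta$ are tight. In particular, the last two alternatives in (\ref{stop}) have vanishing probability, and $\tau_N\to T'$ in probability.

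\medskip\noindent\textrm{D.} \textit{Passing to the limit}

Let $l<j$ and $r\in[t_l,t_{l+1}]$. By (\ref{past}) and the definition of $Q$, we have $\x_j(r)=x_l+o(1)=X^i(\tau_l)+o(1)$. Since $(X^i)$ is tight and $\max_l|t_l-\tau_l|\to0$, it follows that
\[
\epsilon_i:=\eta+\max_{j<N}\ \sup_{\tau_j\le t\le\tau_{j+1}}\mathrm d\big(\zeta_j,(t,X^i)\big)\longrightarrow0\quad\text{in probability}.
\]
Likewise $\mathrm d(\zeta_N,(T',X^i))\to0$ in probability. Note that $(X^i,K^i)$ is a $(\Gamma,\epsilon_i)$-pair.

On $[\tau_j,\tau_{j+1})$, $j<N$, define the adapted control
\[
\mu^i_t=\frac1{\alpha_j+\eta}\Big(\int\alpha\,\delta_u\,d\nu_j+\eta\,\delta_{u_0}\Big).
\]
A continuous function is uniformly continuous at the points of a compact set, and $\eta N\theta\to0$. Therefore
\[
\sup_t\Big|\theta\sum_{l<j(t)}b_l-\int_s^{t\wedge\tau_N}b(r,X^i,\mu^i_r)\,dr\Big|\longrightarrow0\quad\text{in probability},
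\]
and the same holds for $a$ and $f$.

By Skorokhod's representation we may assume that $(X^i,K^i,M^i,\mu^i,\epsilon_i,\tau_N,\zeta_N)$ converges almost surely along a subsequence. Lemma \ref{compact}, now applied to $\Gamma$, gives $dK\in A(t,X)\,dt$ on $[s,T']$ for the limit. By (\ref{doob}) and Remark \ref{limit}, the limit is a relaxed solution. Finally $\zeta_N\to(T',X)$ and $w$ is l.s.c., so Fatou's lemma in (\ref{cost}) completes the proof.\hfill\rule{0.5em}{0.5em}

\subsection{Proof of Theorem \ref{exist}}

\noindent\textrm{A.} \textit{Constant controls}

By Theorem \ref{super} with $\UU=\{u\}$, it is enough to check that $w=0$ has property $(\mathrm S_0)$. Let $\psi$ attain its maximum over $\Lambda_t$ at $\zeta=(t,\x)$, and let $x=\x(t)$.

If $x$ is an interior point, any $(\alpha,k)\in\Gamma(\zeta)$ has $\alpha>0$, by \Hy1$(i)$. Continue the path with the constant drift $b(\zeta,u)-k/\alpha$ and the constant diffusion $\sigma(\zeta,u)$, stopped before it leaves $D$. It\^o's formula gives $\LL^\gamma\psi(\zeta)\le0$.

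If $x\in\mathrm{Bd}(D)$, continue the path towards a point $x'\in D$ with velocity $c(x'-x)$. This gives $\partial_t\psi+c\langle\partial_x\psi,x'-x\rangle\le0$ for all $c>0$. So $\partial_x\psi(\zeta)\in\mathcal N_D(x)$, and \Hy1$(ii)$ provides $\gamma=(u,0,k)$ with $\LL^\gamma\psi(\zeta)\le0$.

\medskip\noindent\textrm{B.} \textit{Strong solutions}

Assume \Hy4. We first prove stability, by the argument of Gy\"ongy \& Krylov \cite{GK}. Let $(X^i,K^i)$ solve (\ref{state}) on one space, with initial paths $\xi_i\to\xi$ and controls $u_i\to u$ in $dt\otimes d\mathbb P$-measure. By Proposition \ref{tight} and Remark \ref{limit}, every joint limit in law of two subsequences is a pair of relaxed solutions as in \Hy4. So the sequence is Cauchy in probability. Its limit solves (\ref{state}) for $(\xi,u)$, by Lemma \ref{compact}.

A relaxed solution with constant control becomes a weak solution of (\ref{state}) after an extension of the space. By the Yamada--Watanabe theorem, in the general form of \cite{Ku}, weak existence and pathwise uniqueness imply uniqueness in law and the existence of a solution that is an adapted functional of $W$. This functional is continuous in probability with respect to $\xi$, so it has a jointly measurable version.

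Composing such functionals, we solve (\ref{state}) for \emph{step controls}. These are the adapted controls that take finitely many values and are constant on the intervals of a deterministic partition. They are dense for convergence in measure, and stability gives the general case.\hfill\rule{0.5em}{0.5em}

\section{The control problem}

We now use Theorem \ref{super} to show that $V$ lies between all subsolutions and all supersolutions of (\ref{HJB}).

\subsection{Dynamic programming principle}

As in \cite{DM}, $\mathcal U[s,T]$ consists of the $\UU$-valued controls that are progressively measurable for the augmented filtration of a Brownian motion started at time $s$. Under \Hy4, the function $V$ in (\ref{value}) is well defined, by Theorem \ref{exist}. Even without \Hy4 we have the relaxed value function
\[
\hat V(s,\xi)=\inf_{P\in\mathcal R(s,\xi)}\E^P\Big[\int_s^Tf(t,X,\mu_t)\,dt+h(X)\Big].
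\]
Its upper semicontinuous (u.s.c.) envelope is denoted by $\hat V^*$.

\begin{proposition}\label{dpp}
The infimum defining $\hat V$ is attained. The function $\hat V$ is l.s.c., has polynomial growth, and $\hat V(T,\cdot)=\hat V^*(T,\cdot)=h$. For every relaxed solution from $(s,\xi)$ and every stopping time $\vartheta\in[s,T]$,
\begin{gather}
\hat V(s,\xi)\le\E\Big[\int_s^\vartheta f(t,X,\mu_t)\,dt+\hat V^*(\vartheta,X)\Big],\label{dpp1}\\
\E\Big[\int_s^\vartheta f(t,X,\mu_t)\,dt+\hat V(\vartheta,X)\Big]\le\E\Big[\int_s^Tf(t,X,\mu_t)\,dt+h(X)\Big].\label{dpp2}
\end{gather}
If $\vartheta$ takes finitely many values, (\ref{dpp1}) holds with $\hat V$ in place of $\hat V^*$.
\end{proposition}

\begin{proof}
The sets $\mathcal R(\zeta)$ are nonempty by Theorem \ref{exist}. They are compact and upper semicontinuous in $\zeta$ by Proposition \ref{tight}. The moment bounds make the cost continuous on the graph of $\mathcal R$. This proves the assertions that precede (\ref{dpp1}). The optimal laws form a Borel graph with nonempty compact sections, so they admit a Borel selection.

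Let $\vartheta$ take finitely many values. We use the usual operations on martingale problems \cite{SV,ENJ}; the inclusion $dK\in A\,dt$ is a closed condition on paths, preserved by restriction and concatenation. Following the selected optimal law after $\vartheta$ produces a relaxed solution from $(s,\xi)$. This gives (\ref{dpp1}) with $\hat V$. Next, the martingale property is expressed by countably many identities. So the conditional law, given $\mathcal F_\vartheta$, of the solution after $\vartheta$ belongs a.s.\ to $\mathcal R(\vartheta,X)$. This gives (\ref{dpp2}).

For general $\vartheta$, approximate from above and use semicontinuity, the moment bounds and Fatou's lemma.
\end{proof}

Assume \Hy4. For $u\in\UU$ let
\[
\mathcal T^u_{t,t'}g(\xi)=\E\Big[\int_t^{t'}f(r,X,u)\,dr+g(X(\cdot\wedge t'))\Big],
\]
where $X$ starts from $(t,\xi)$ with the constant control $u$. Given a partition $s=t_0<\dots<t_J=T$ and a finite set $\UU_0\subset\UU$, define
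\begin{equation}\label{scheme}
V_J=h,\qquad V_j=\min_{u\in\UU_0}\mathcal T^u_{t_j,t_{j+1}}V_{j+1}.
\end{equation}
These functions are continuous with polynomial growth.

\begin{proposition}\label{chatter}
Under \Hy4, $V(s,\xi)=\hat V(s,\xi)=\inf V_0(\xi)$, where the infimum is over all partitions and all finite sets $\UU_0$.
\end{proposition}

\begin{proof}
By successive conditioning, a step control with the given partition and values costs at least $V_0(\xi)$, whatever the filtration. The feedback formed by the minimizers in (\ref{scheme}) costs exactly $V_0(\xi)$ and belongs to $\mathcal U[s,T]$. Thus $\hat V\le V\le\inf V_0$. It remains to approximate the cost of a relaxed solution $(X,K,\mu)$ by the costs of step controls. This is a chattering argument, in the spirit of \cite{ENJ,EM}.

Choose a progressively measurable $u(t,\ell)$, $\ell\in[0,1]$, that carries Lebesgue measure to $\mu_t$. The bracket of $M$ is $\iint a(t,X,u(t,\ell))\,d\ell\,dt$. By the martingale representation theorem (see \cite{EM}), an extension of the space carries an $\R^n$-valued space-time white noise $\mathbb W$ such that
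\[
M=\int_s^\cdot\!\int_0^1\sigma(t,X,u(t,\ell))\,\mathbb W(dt,d\ell).
\]
Cut $[s,T]$ and $[0,1]$ into $2^i$ equal intervals, $I_j=[t_j,t_{j+1})$ and $J_l$ respectively. There are $u_i\to u$ in $dt\,d\ell\,d\mathbb P$-measure such that, on $I_j\times J_l$, $u_i$ equals a finitely valued $\mathcal F_{t_j}$-measurable variable $u_{j,l}\in\UU$.

Cut each $I_j$ into $2^i$ equal pieces. On the $l$-th piece let $\hat u_i=u_{j,l}$, and let the increments of $W^i$ run through those of $r\mapsto\mathbb W([t_j,r]\times J_l)$ at speed $2^i$. Then $W^i$ is a Brownian motion for the filtration that equals $\mathcal F_{t_j}\vee\sigma(W^i(r):r\le t)$ on $I_j$. The process $\hat u_i$ is a step control, and $\delta_{\hat u_i}\to\mu$ in probability.

Let $(X^i,K^i)$ be the corresponding solution and $M^i$ its martingale part. They are tight, and up to time $t_j$ they are $\mathcal F_{t_j}$-measurable. With $[t]=t_j$ on $I_j$, the process
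\[
\tilde M^i=\int_s^\cdot\!\int_0^1\sigma([t],X^i,u_i(t,\ell))\,\mathbb W(dt,d\ell)
\]
is an $(\mathcal F_t)$-martingale. At the times $t_j$ it equals $\int_s^\cdot\sigma([t],X^i,\hat u_i(t))\,dW^i$. By tightness and the continuity of $\sigma$, $\|\tilde M^i-M^i\|\to0$ in probability. Up to an error that tends to $0$ in probability,
\[
\langle\tilde M^i,M\rangle=\int_s^\cdot\!\int_\UU\sigma(t,X^i,u)\,\sigma^*(t,X,u)\,\mu_t(du)\,dt,\qquad\langle\tilde M^i\rangle=\int_s^\cdot a(t,X^i,\mu_t)\,dt.
\]
By Remark \ref{limit}, every limit in law of $(X^i,K^i,X,K,\mu)$ is a pair as in \Hy4. Hence $\|X^i-X\|\to0$ in probability, and the costs converge.
\end{proof}

\subsection{Hamilton-Jacobi-Bellman equation. Comparison and uniqueness}

Let $\mathcal H\psi$ be the left-hand side of (\ref{HJB}) evaluated at $\psi$. The right-hand side is interpreted as in \cite{Z12,DM}, by means of
\[
A^*(\zeta;q)=\limsup_{\substack{(\zeta',q')\to(\zeta,q)\\x^*\in A(\zeta')}}\langle x^*,q'\rangle,\qquad A_*(\zeta;q)=-A^*(\zeta;-q),
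\]
where $(\zeta',q')=(\zeta,q)$ is allowed. For $A=\partial\varphi$ these are the functions $\partial\varphi^*$ and $\partial\varphi_*$ of \cite{DM}, by (\ref{shift}).

\begin{definition}\label{visc}
In what follows $\zeta=(t,\x)\in\Lambda$ with $t<T$, and $\psi\in C^{1,2}(\Lambda_t)$.

$(a)$ An u.s.c.\ function $v:\Lambda\to\R$ whose positive part has polynomial growth is a \emph{viscosity subsolution} of (\ref{HJB}) if $v(T,\cdot)\le h$ and
\[
\mathcal H\psi(\zeta)\ge A_*(\zeta;\partial_x\psi(\zeta))
\]
whenever $v-\psi$ attains its maximum over $\Lambda_t$ at $\zeta$.

$(b)$ An l.s.c.\ function $w:\Lambda\to\R$ whose negative part has polynomial growth is a \emph{viscosity supersolution} if $w(T,\cdot)\ge h$ and
\[
\mathcal H\psi(\zeta)\le A^*(\zeta;\partial_x\psi(\zeta))
\]
whenever $w-\psi$ attains its minimum over $\Lambda_t$ at $\zeta$.

$(c)$ A \emph{viscosity solution} is a function with both properties.
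\end{definition}

\begin{lemma}\label{equiv}
For real $c$, we have $c\le A^*(\zeta;q)$ if and only if $\alpha c\le\langle k,q\rangle$ for some $(\alpha,k)\in\Gamma(\zeta)$. Likewise, $c\ge A_*(\zeta;q)$ if and only if $\alpha c\ge\langle k,q\rangle$ for some $(\alpha,k)\in\Gamma(\zeta)$.
\end{lemma}

\begin{proof}
Suppose $\langle x_i^*,q_i\rangle\ge c-1/i$ with $x_i^*\in A(\zeta_i)$ and $(\zeta_i,q_i)\to(\zeta,q)$. Divide by $1+|x_i^*|$ and extract a limit in $\Sigma$. Conversely, let $(\alpha,k)=\lim(1,x_i^*)/(1+|x_i^*|)$ satisfy $\alpha c\le\langle k,q\rangle$. If $\alpha>0$, then $\langle x_i^*,q\rangle\to\langle k,q\rangle/\alpha\ge c$. If $\alpha=0$, then $\langle x_i^*,q+\epsilon k\rangle\to+\infty$ for every $\epsilon>0$. The second assertion follows by changing signs.
\end{proof}

The main result of the paper is the following.

\begin{theorem}\label{main}
Let \Hy1--\Hy3 be satisfied.

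$(a)$ The function $\hat V$ is the smallest viscosity supersolution of (\ref{HJB}), and $\hat V^*$ is a viscosity subsolution.

$(b)$ Assume also \Hy4. Then $v\le V\le w$ for every subsolution $v$ and every supersolution $w$. The value function $V$ is continuous and is the unique viscosity solution of (\ref{HJB}). For arbitrary stopping times $\vartheta=\vartheta^u\in[s,T]$,
\[
V(s,\xi)=\inf_{u\in\mathcal U[s,T]}\E\Big[\int_s^\vartheta f(t,X,u(t))\,dt+V(\vartheta,X)\Big].
\]

$(c)$ Let $\UU$ be a single point, and do not assume \Hy4. Subsolutions lie below supersolutions, for all $f,h$ satisfying \Hy3, if and only if the law of $X$ is unique for every initial datum.
\end{theorem}

By Examples \ref{mono} and \ref{uniq}$(a)$, part $(b)$ applies under the hypotheses of \cite{DM}, without (\ref{ansatz}).\medskip

\begin{proof}
\textrm{A.} \textit{$\hat V$ is a supersolution.} Let $\hat V-\psi$ have a local minimum $0$, relative to $\Lambda_s$, at $\zeta=(s,\xi)$, $s<T$. Suppose that the required inequality fails. By Lemma \ref{equiv}, $\LL^\gamma\psi+\alpha f>0$ at $\zeta$ for all $\gamma\in\UU\times\Gamma(\zeta)$. Since $\Gamma$ is closed and $\UU\times\Sigma$ is compact, there is $\epsilon>0$ such that
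\[
\LL^\gamma\psi(\zeta')+\alpha f(\zeta',u)\ge\epsilon\alpha,\qquad\gamma\in\UU\times\Gamma(\zeta'),
\]
on a small closed ball of $\Lambda_s$ around $\zeta$. Take an optimal relaxed solution, and let $\vartheta>s$ be the time at which it reaches the boundary of this ball. By (\ref{dpp2}) and Remark \ref{ito},
\[
\psi(\zeta)=\hat V(\zeta)\ge\E\Big[\int_s^\vartheta f\,dt+\psi(\vartheta,X)\Big]\ge\psi(\zeta)+\epsilon\,\E(\vartheta-s),
\]
a contradiction.

\smallskip\textrm{B.} \textit{$\hat V^*$ is a subsolution.} Let $\hat V^*-\psi$ have a local maximum $0$, relative to $\Lambda_s$, at $\zeta=(s,\xi)$, $s<T$. Choose $\zeta_i=(s_i,\xi_i)\to\zeta$ with $\hat V(\zeta_i)\to\hat V^*(\zeta)$.

We may take $s_i\ge s$. Indeed, if $s_i<s$, Proposition \ref{dpp} gives $\hat V(\zeta_i)\le\E\hat V(s,X^i)+o(1)$ for solutions $X^i$ from $\zeta_i$. Also $(s,X^i)\to\zeta$ in probability, by Proposition \ref{tight}. So the upper limit $\hat V^*(\zeta)$ is approached at points of time $s$ as well.

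If the required inequality fails, Lemma \ref{equiv} and compactness give $u\in\UU$ and $\epsilon>0$ such that $\LL^\gamma\psi+\alpha f\le-\epsilon\alpha$ for all $\gamma\in\{u\}\times\Gamma(\zeta')$ and all $\zeta'$ in a small closed ball around $\zeta$. Take solutions from $\zeta_i$ with the constant control $u$, and the times $\vartheta_i$ at which they reach the boundary of the ball. By (\ref{dpp1}) and Remark \ref{ito},
\[
\hat V(\zeta_i)\le\psi(\zeta_i)-\epsilon\,\E(\vartheta_i-s_i).
\]
Tightness gives $\liminf\E(\vartheta_i-s_i)>0$, which contradicts $\hat V(\zeta_i)-\psi(\zeta_i)\to0$.

\smallskip\textrm{C.} \textit{Comparison.} By Lemma \ref{equiv}, a supersolution $w$ has property $(\mathrm S_f)$. Theorem \ref{super} with $T'=T$ gives $w\ge\hat V$. This completes the proof of $(a)$.

Let $v$ be a subsolution and fix $u\in\UU$. By Lemma \ref{equiv}, $-v$ has property $(\mathrm S_{-f})$ for the control set $\{u\}$. Theorem \ref{super} provides a solution from $(t,\xi)$ with constant control $u$ such that
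\begin{equation}\label{subopt}
v(t,\xi)\le\E\Big[\int_t^{t'}f(r,X,u)\,dr+v(t',X)\Big].
\end{equation}
Under \Hy4 this solution is unique in law, so $v(t,\cdot)\le\mathcal T^u_{t,t'}v(t',\cdot)$. Backward induction in (\ref{scheme}) gives $v(s,\cdot)\le V_0$. By Proposition \ref{chatter}, $v\le V=\hat V$.

In particular $\hat V^*\le\hat V$. Hence $V$ is continuous and is a solution, and it is the only one. The dynamic programming principle follows from (\ref{dpp1}) and (\ref{dpp2}).

\smallskip\textrm{D.} \textit{The uncontrolled case.} If the law of $X$ is unique, (\ref{subopt}) with $t'=T$ gives $v\le\hat V\le w$. Conversely, take $f=0$ and $h$ bounded and continuous. By $(a)$, $\min_{P\in\mathcal R(\cdot)}\E^Ph(X)$ is a supersolution. Applying $(a)$ to $-h$ and changing signs, we see that $\max_{P\in\mathcal R(\cdot)}\E^Ph(X)$ is a subsolution. Comparison forces the two to be equal, for every such $h$.
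\end{proof}

\subsection{The finite dimensional reduction}

We return to the delay form, with $\delta>0$, $D=\overline{\mathrm{Dom}(\varphi)}$ and data
\[
b(t,x,y,z,u),\qquad\sigma(t,x,y,z,u),\qquad f(t,x,y,u),\qquad h(x,y).
\]
Along $D$-valued paths, $z$ lies in $D$ and $y$ lies in the closure of $O=c_\lambda\,\mathrm{Int}(D)$, where $c_\lambda=\int_{-\delta}^0e^{\lambda r}dr$. We first recover the equation of \cite{DM}, for $y\in O$ and $z\in D$.

\begin{proposition}\label{reduced}
Assume \Hy2--\Hy4 and (\ref{ansatz}). Then $\tilde V$ is continuous on $[0,T]\times D\times O$. For every $z\in D$ and every smooth $\Psi$, the quantity
\[
\partial_t\Psi+\langle x-e^{-\lambda\delta}z-\lambda y,\partial_y\Psi\rangle+\min_{u\in\UU}\Big\{\langle b,\partial_x\Psi\rangle+\tfrac12\Tr(a\,\partial_{xx}\Psi)+f\Big\}
\]
is at least $\partial\varphi_*(x;\partial_x\Psi)$ at the local maxima of $\tilde V-\Psi$ in $(0,T)\times D\times O$, and at most $\partial\varphi^*(x;\partial_x\Psi)$ at the local minima.
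\end{proposition}

\begin{proof}
Fix $(x,y,z)\in D\times O\times D$. Let $e_1,e_2:[-\delta,0]\to[0,1]$ be continuous, with disjoint supports and $e_1(-\delta)=e_2(0)=1$. Choose $\bar x$ so that the segment $e_1z+e_2x+(1-e_1-e_2)\bar x$ has moving average $y$. If the supports are short, $\bar x$ is close to $y/c_\lambda$ and lies in $\mathrm{Int}(D)$. The segment is then $D$-valued, also for nearby $(x,y)\in D\times O$, and it depends continuously on $(x,y)$. So $\tilde V$ is continuous, and every such triple is realized by a path.

We may assume that $\Psi$ has compact support. Then $\Psi(t,X(t),Y(t))$ defines an element of $C^{1,2}(\Lambda)$, because $dY=(X-e^{-\lambda\delta}Z-\lambda Y)\,dt$. Steps A and B of the preceding proof used only local extrema, and they give the two inequalities.
\end{proof}

One function must thus solve a whole family of equations, indexed by $z$. In the presence of a boundary this may leave only trivial solutions.

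\begin{theorem}\label{rigid}
Let $\delta>0$ and $\varphi=I_D$, where $D$ is a closed convex cone that has interior points and contains no line. Assume \Hy2--\Hy4 and the following two conditions.

$(i)$ There is a matrix $B$ with $BD=D$ such that $b=Bz+o(|z|)$ and $|\sigma|^2=o(|z|)$ as $z\to\infty$ in $D$, for each $(t,x,y)$ and uniformly in $u$.

$(ii)$ We have $\sigma^*(t,x,y,0,u)\,\nn\ne0$ whenever $x\in\mathrm{Bd}(D)$ and $\nn\in\mathcal N_D(x)\setminus\{0\}$.

\noindent If (\ref{ansatz}) holds, then $V(s,\xi)$ does not depend on $\xi$. In particular $h$ is constant on $D\times D$.
\end{theorem}

\begin{proof}
We use an elementary fact twice. Let $g$ be continuous on an open convex set, and let $e$ be a vector. Suppose that, for smooth $\Psi$, we have $\partial_e\Psi\ge0$ at all local maxima of $g-\Psi$ and $\partial_e\Psi\le0$ at all local minima. Then $g$ is constant in the direction $e$. Indeed, its local sup-convolutions are Lipschitz and nondecreasing in that direction, and its local inf-convolutions are nonincreasing.

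Here $O=\mathrm{Int}(D)$, and $B$ is invertible with $BO=O$. Apply Proposition \ref{reduced} at interior points $x$ with $rz$ in place of $z$, divide by $r$, and let $r\to\infty$. By $(i)$ and the fact above, $\tilde V(t,\cdot,\cdot)$ is constant in all the directions $(Bz,-e^{-\lambda\delta}z)$, $z\in D$. They span the kernel of $(x,y)\mapsto x+e^{\lambda\delta}By$. Hence
\[
\tilde V(t,x,y)=g(t,x+e^{\lambda\delta}By)
\]
for a continuous function $g$ on $(0,T)\times O$. By continuity this identity holds for all $x\in D$ and $y\in O$.

Let $x$ be a boundary point at which the unit normal $\nn$ is unique. Suppose that $g-\phi$ has a local maximum at $(t,v)$, with $\phi$ smooth and $\langle\partial_v\phi(t,v),\nn\rangle=2c>0$. Since $D$ is a cone, we can replace $x$ by a small positive multiple of itself and write $v=x+e^{\lambda\delta}By$ with $y\in O$. The function $\ell(x')=\langle\nn,x-x'\rangle$ is nonnegative on $D$. So for every $\Theta>0$, with
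\[
\Psi(t',x',y')=\phi(t',x'+e^{\lambda\delta}By')+c\,\ell(x')-\Theta\,\ell(x')^2,
\]
the difference $\tilde V-\Psi$ has a local maximum at $(t,x,y)$. There $\langle\partial_x\Psi,\nn\rangle=c>0$, and therefore $\partial\varphi_*(x;\partial_x\Psi)=0$. Proposition \ref{reduced} with $z=0$ gives
\[
0\le C-\Theta\min_{u\in\UU}|\sigma^*(t,x,y,0,u)\,\nn|^2,
\]
with $C$ independent of $\Theta$. This contradicts $(ii)$.

Thus $\partial_\nn\phi\le0$ at local maxima of $g-\phi$. The correction $-c\,\ell+\Theta\ell^2$ shows in the same way that $\partial_\nn\phi\ge0$ at local minima. So $g$ is constant in the direction $\nn$.

A closed convex set with interior points is the intersection of its supporting half-spaces at the points where the normal is unique \cite[Theorem 18.8]{Ro}. Since $D$ contains no line, these normals span $\R^d$. Hence $g$ depends on $t$ alone, and the continuity of $V$ finishes the proof.
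\end{proof}

\begin{example}\upshape
Let $d=1$, $\lambda=0$, $b=y+z$, $\sigma=1$, $f=0$ and $h=h_0(x+y)$, with $h_0$ continuous and of polynomial growth. Without a constraint, $d(X+Y)=(X+Y)\,dt+dW$, so (\ref{ansatz}) holds for every such $h_0$. With reflection in $D=[0,\infty)$, Theorem \ref{rigid} shows that (\ref{ansatz}) fails unless $h_0$ is constant on $[0,\infty)$. Theorem \ref{main} characterizes the value function in both cases.
\end{example}

\end{document}
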